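\documentclass{llncs}

\usepackage{amssymb}
\usepackage{amsmath}

\title{A Shortest Equality-Free Clause\\ with an Undecidable Modal Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\newcommand{\K}[1]{\ensuremath{\mathsf{K}(#1)}}
\newcommand{\CORE}{\ensuremath{\mathrm{coRE}}}
\newcommand{\five}{\hat\varphi_5}
\newcommand{\hpsi}{\hat\psi}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\cone}{\mathrm{cone}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\hh}{\mathsf h}
\newcommand{\vv}{\mathsf v}
\newcommand{\dd}{\mathsf d}

\begin{document}

\maketitle

\begin{abstract}
Universal first-order conditions on frames can make unimodal satisfiability undecidable. We determine how short such a condition can be when it is a single clause without equality: the answer is five literals. Local and global satisfiability are \CORE-complete over the frames satisfying $(xRy\wedge yRz)\rightarrow(xRz\vee yRx\vee zRy)$. Both problems are decidable for every equality-free clause with at most four literals, whatever its number of variables.
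\end{abstract}

\section{Introduction}

Many standard modal logics are obtained by imposing one short universal clause on the accessibility relation. Reflexivity takes one literal, symmetry takes two, and transitivity and the Euclidean property take three. All of the resulting logics are decidable.

Universal conditions in general are less well behaved. In their search for a ``simplest'' undecidable modal logic, Hemaspaandra and Schnoor~\cite{HS11} found an equality-free universal formula with nine variables for which modal satisfiability is \CORE-complete. Kiero\'nski, Michaliszyn, and Otop~\cite{KMO11,MOK15} lowered the number of variables to three, which is optimal. For global satisfiability, their formula is one clause with six literals. In the other direction, all universal Horn conditions give decidable logics~\cite{MO12}. These results leave open at which length a clause can first lead to undecidability.

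We answer this question for clauses without equality. Consider the following weakening of transitivity: if there are one-way edges from $x$ to $y$ and from $y$ to $z$, then there is an edge from $x$ to $z$. This is a clause with three variables and five literals. We show that its local and global satisfiability problems are undecidable, over arbitrary frames and over finite ones. We then prove that, over arbitrary frames, both problems are decidable for \emph{every} shorter equality-free clause.

Section~\ref{sect:previous} compares our work with the literature, and Section~\ref{sect:main} states the theorem. The proof is in Section~\ref{sect:proof}, which begins with an overview.

\section{Preliminaries}

We use the modal language with one operator $\Box$ and its dual $\Diamond$, interpreted as usual in models based on frames $F=(W,R)$; see~\cite{BRV01}. A formula is \emph{satisfied} in a model if it is true at some world, and \emph{globally satisfied} if it is true at all worlds.

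Following~\cite{HS11}, the \emph{basic frame language} is first-order logic with the binary symbol $R$ and without equality. For a sentence $\hpsi$ of this language, \emph{(global) satisfiability for $\K\hpsi$} asks whether a given modal formula is (globally) satisfied in some model whose frame satisfies $\hpsi$. By the standard translation into first-order logic, both problems are in \CORE.

A \emph{clause} is a universally quantified disjunction of literals $xRy$ and $\neg xRy$, where $x$ and $y$ may be the same variable. We omit the quantifiers and write a clause as an implication. Its \emph{body} is the conjunction of the negated atoms, and its \emph{head} is the disjunction of the others. The \emph{converse} of a clause is obtained by reversing every atom.

If $xRy$, we say that $x$ \emph{sees} $y$. The sets of successors and predecessors of $x$ are $\Out(x)$ and $\In(x)$. Two worlds, possibly equal, are \emph{adjacent} if one sees the other. We split $R$ into its \emph{strict} part $P$ and its \emph{symmetric} part $S$:
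\[
xPy \iff xRy\wedge\neg yRx,\qquad\qquad xSy\iff xRy\wedge yRx.
\]
For a relation $Z$, we write $Z(x)$ for the set of $Z$-successors of $x$, and similarly $Z(X)$ for a set $X$. A \emph{walk} is directed and may repeat worlds. A \emph{$Z$-component} is a strongly connected component of $(W,Z)$.

\section{Relation with previous work}\label{sect:previous}

Hemaspaandra~\cite{He96} proved that global satisfiability can be undecidable for a universal condition with equality. The main theorem of~\cite{HS11} removes equality and treats local satisfiability. It simulates equality by symmetric edges, and it uses additional clauses to connect one irreflexive world to the rest of the model.

The closest results to ours are in~\cite{KMO11,MOK15}. These papers give equality-free three-variable conditions for which local and global satisfiability, and their finite versions, are undecidable. The condition for the global problem is
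\[
(xRy\wedge xRz)\rightarrow(yRx\vee zRx\vee yRz\vee zRy).
\]
The recent account in~\cite{Mi26} also credits~\cite{MOK15} with a single clause for the local problem. We know of no earlier example with fewer than six literals. From~\cite{KMO11} we take the idea that strict edges carry the grid, while symmetric edges satisfy the unwanted instances of the clause. The universal world comes from~\cite{HS11}. We apply the clause to paths instead of forks. This fixes the direction of the new edge, which saves a literal, and it lets the same clause produce the universal world. We then build the grid in rows of alternating direction, as in the classical encoding of computations by intersections of context-free languages.

Decidability is known for two-variable conditions~\cite{Mo75}, for universal Horn conditions~\cite{MO12,MOK15}, and for universal conditions that imply transitivity~\cite{MO13}. Four-literal clauses such as
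\[
(xRy\wedge xRz)\rightarrow(yRz\vee zRy)\quad\text{and}\quad(xRy\wedge yRz)\rightarrow(xRz\vee yRx)
\]
belong to none of these families, and most of this paper is devoted to such clauses. A classification of all universal conditions cannot be effective: Michaliszyn~\cite{Mi26} showed that it is undecidable whether a given one has a decidable satisfiability problem.

\section{Main Result}\label{sect:main}

Let $\five$ be the clause
\[
(xRy\wedge yRz)\rightarrow(xRz\vee yRx\vee zRy).
\]
It says that $xPyPz$ implies $xRz$.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item Satisfiability and global satisfiability for $\K\five$ are \CORE-complete. Both remain undecidable when only finite models are allowed.
\item If $\hpsi$ is a clause of the basic frame language with at most four literals, then satisfiability and global satisfiability for $\K\hpsi$ are decidable.
\end{enumerate}
\end{theorem}

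Among equality-free clauses with an undecidable logic, $\five$ thus has the least number of literals. It also has the least number of variables, by~\cite{Mo75}, and the least number of negative literals, by Lemma~\ref{lem:easy} below. Part~2 makes no claim about conjunctions of clauses, clauses with equality, or finite satisfiability.

The clause $\five$ is the frame condition of the Sahlqvist formula
\[
p\wedge\Diamond\big(q\wedge\Box\neg p\wedge\Diamond(r\wedge\Box\neg q)\big)\rightarrow\Diamond r.
\]
By Sahlqvist's completeness theorem~\cite{BRV01}, adding this one axiom to $\mathsf K$ gives an undecidable normal modal logic.

\section{Proof of the main result}\label{sect:proof}

\subsection{Tilings and an overview of the proof}

A \emph{domino system} $D=(T,H,V)$ consists of a finite set $T$ and relations $H,V\subseteq T\times T$. A \emph{tiling} is a map $\tau\colon\ZZ^2\to T$ with $(\tau(i,j),\tau(i+1,j))\in H$ and $(\tau(i,j),\tau(i,j+1))\in V$ for all $i,j$. It is \emph{periodic} if it factors through $\ZZ_n^2$ for some $n$. By K\"onig's lemma, a tiling exists if every finite square can be tiled. The following is due to Berger and to Gurevich and Koryakov; see~\cite{BGG97}.

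\begin{theorem}\label{thm:domino}
The set of domino systems with a tiling is \CORE-complete. No decidable set contains all systems with a periodic tiling and excludes all systems without a tiling.
\end{theorem}

The proof of Theorem~\ref{thm:main} has three stages.
\begin{enumerate}
\item We express tilings in $\five$-models, first globally and then locally (Sections~\ref{sect:grid} and~\ref{sect:local}). This proves part~1.
\item We give a criterion for decidability and reduce part~2 to four kinds of clauses (Sections~\ref{sect:criterion} and~\ref{sect:cases}).
\item For each remaining clause, we replace an arbitrary model by one that is finite or definable in a structure of finite treewidth, or else we reduce to a case already settled (Sections~\ref{sect:cases}--\ref{sect:adjacent}).
\end{enumerate}

\subsection{Expressing the grid with five literals}\label{sect:grid}

We use horizontal, vertical, and diagonal steps on $\ZZ^2$:
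\[
\hh(i,j)=(i+(-1)^j,j),\quad \vv(i,j)=(i,j+1),\quad \dd(i,j)=(i-(-1)^j,j+1).
\]
They satisfy $\hh(\vv(a))=\dd(a)$ and $\dd(\hh(a))=\vv(a)$, and they induce maps on $\ZZ_n^2$ for even $n$. We say that $b$ \emph{follows} $a$ if $b\in\{\hh(a),\vv(a),\dd(a)\}$. On $\ZZ_4^2$, this relation is asymmetric.

\begin{definition}
For a domino system $D$, take variables $p_a$ for $a\in\ZZ_4^2$ and $q_t$ for $t\in T$. Let $\psi_D$ be the conjunction of the following, for all $a$ and $t$:
\begin{enumerate}
\item exactly one $p$-variable and exactly one $q$-variable is true;
\item $p_a\rightarrow\Diamond(p_b\wedge\Box\neg p_a)$, for $b\in\{\hh(a),\vv(a)\}$;
\item $p_b\rightarrow\Box\neg p_a$, for every $b$ that follows $a$;
\item $p_a\wedge q_t\rightarrow\Box\big(p_{\vv(a)}\rightarrow\bigvee_{(t,t')\in V}q_{t'}\big)$;
\item $p_a\wedge q_t\rightarrow\Box\big(p_{\hh(a)}\rightarrow\bigvee_{(t,t')\in H_a}q_{t'}\big)$, where $H_a=H$ if the second coordinate of $a$ is even, and $H_a=H^{-1}$ otherwise.
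\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:sound}
Suppose that a $\five$-model has a nonempty set $X$ of worlds satisfying $\psi_D$ with $P(X)\subseteq X$. Then $D$ has a tiling.
\end{lemma}

\begin{proof}
For $x,y\in X$ and $f\in\{\hh,\vv,\dd\}$, write $x\to_f y$ if $xRy$ and, for some $a$, the variable $p_a$ holds at $x$ and $p_{f(a)}$ holds at $y$. These edges are strict by conjunct~3. The edges required by conjunct~2 are also strict, and so they end in $X$. Hence every world of $X$ has a $\to_\hh$-successor and a $\to_\vv$-successor.

Suppose that $x'\to_\hh x\to_\vv y\to_\hh y'$. The clause gives $x\to_\dd y'$, and a second application gives $x'\to_\vv y'$.

Fix $n$ and choose a walk $x_1\to_\hh\cdots\to_\hh x_n$ whose $p$-indices have an even second coordinate. Continue it by $x_n\to_\vv y_n\to_\hh\cdots\to_\hh y_1$. By downward induction on $i$, we have $x_i\to_\vv y_i$ for all $i$. Continue by $y_1\to_\vv z_1\to_\hh\cdots\to_\hh z_n$, which likewise gives $y_i\to_\vv z_i$ for all $i$. Repeat until there are $n$ rows. By conjuncts~4 and~5, their $q$-variables describe a tiling of the $n\times n$ square. \qed
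\end{proof}

\begin{lemma}\label{lem:complete}
If $D$ has a tiling, then $\psi_D$ is globally satisfied in a $\five$-model. If the tiling is periodic, the model can be chosen finite.
\end{lemma}

\begin{proof}
Let $W=\ZZ^2$. In the periodic case let $W=\ZZ_n^2$ instead, where $n$ is a period divisible by $4$. Write $\bar x$ for the residue of $x$ modulo $4$, and make exactly $p_{\bar x}$ and $q_{\tau(x)}$ true at $x$. Put $xRy$ if $y$ follows $x$, or if neither of $\bar x,\bar y$ follows the other. Edges of the first kind are strict, and edges of the second kind are symmetric. All conjuncts of $\psi_D$ hold by construction.

Let $xPyPz$. In the periodic case, lift this walk to $\ZZ^2$. Then $x$ and $z$ differ by at most $2$ in each coordinate. If $\bar z=f(\bar x)$ for a step $f$, then $z$ and $f(x)$ are congruent modulo $4$ and differ by at most $3$ in each coordinate. So $z=f(x)$, and $xRz$. If $\bar x=f(\bar z)$, we get $x=f(z)$ in the same way. This is impossible, since no step lowers the row and all steps within a row have the same direction. In the remaining case, $xRz$ is an edge of the second kind. \qed
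\end{proof}

\subsection{From global to local satisfiability}\label{sect:local}

No further frame condition is needed to obtain a universal world.

\begin{proof}[of Theorem~\ref{thm:main}, part 1]
Let $r$ be a new variable and put
\[
\chi_D=r\wedge\Diamond\top\wedge\Box(\Box\neg r\wedge\psi_D).
\]
Suppose that $\chi_D$ holds at a world $w$ of a $\five$-model. All edges leaving $w$ are strict, so the clause gives $P(\Out(w))\subseteq\Out(w)$. Thus Lemma~\ref{lem:sound} applies with $X=\Out(w)$. If $\psi_D$ holds globally, it applies with $X=W$.

Conversely, take the model of Lemma~\ref{lem:complete}. Add a world that sees all old worlds, has no predecessor, and is the only world satisfying $r$. The clause still holds, and $\chi_D$ is true at the new world.

Hence $D$ has a tiling iff $\psi_D$ is globally satisfiable iff $\chi_D$ is satisfiable, and periodic tilings give finite models in both cases. All claims follow from Theorem~\ref{thm:domino}. \qed
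\end{proof}

\subsection{A criterion for decidability}\label{sect:criterion}

A \emph{colored frame} is a frame with a map $\col$ from its worlds to a finite set. Each argument below starts with a colored frame $F$, and $N$ denotes its number of colors. An ordered pair of colors is \emph{legal} if it occurs on an edge of this initial frame. An edge of any frame with these colors is legal if its pair of colors is.

\begin{definition}
A \emph{replacement} for $F$ is a colored frame that uses the same colors as $F$, has only legal edges, and has the following property: for each of its worlds $x$, there is a world $w$ of $F$ of the same color such that $x$ sees every color that $w$ sees.

An \emph{image} of a colored frame is a frame with only legal edges onto which it maps by a surjection preserving colors and edges. A clause is \emph{foldable} if every colored frame satisfying it has a finite image satisfying it.
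\end{definition}

An image of $F$, or of a replacement for $F$, is a replacement for $F$. The converse of a foldable clause is foldable, since we can reverse all edges.

\begin{lemma}\label{lem:criterion}
Suppose that every countable colored frame satisfying $\hpsi$ has a replacement that satisfies $\hpsi$ and whose edge relation is first-order definable in a countable relational structure of finite treewidth with the same universe. Then satisfiability and global satisfiability for $\K\hpsi$ are decidable. In particular, this holds if $\hpsi$ is foldable.
\end{lemma}

\begin{proof}
Let $\phi$ be (globally) satisfied in a $\hpsi$-model, which we may take to be countable. Color each world by the set of subformulas of $\phi$ true at it. In a replacement, read the valuation off the colors. By induction, each world satisfies exactly the subformulas in its color: legality preserves true boxes, and the last condition on replacements preserves false ones. So the replacement (globally) satisfies $\phi$.

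Now enumerate all numbers $k$ and all first-order formulas $\rho(x,y)$ over finite relational signatures. Substitute $\rho$ for $R$ in the first-order sentence saying that $\hpsi$ holds and $\phi$ is (globally) satisfied. By Courcelle~\cite{Co89}, it is decidable whether a sentence has a countable model of treewidth at most $k$. Some test succeeds if and only if $\phi$ is a positive instance. Hence the problem is recursively enumerable, and it is also in \CORE. \qed
\end{proof}

From now on, we call a clause \emph{decidable} if both of its satisfiability problems are.

Many of our images are \emph{quotients} by an equivalence relation that respects colors. Here one class sees another if some member of the first sees some member of the second. An atom that is false in the quotient is false for all representatives. So a violation of a clause in the quotient lifts to the original frame whenever we can choose representatives, one for each variable, that satisfy the body.

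\subsection{The shapes of short clauses}\label{sect:cases}

The \emph{graph} of a clause is the simple graph on its variables in which two distinct variables are joined if they occur in a common atom.

\begin{lemma}\label{lem:easy}
A clause of any length is decidable in each of the following cases:
\begin{enumerate}
\item its head has at most one atom;
\item its graph is a forest;
\item it is a tautology, or its body contains an atom $xRx$ or two atoms $xRy$, $yRx$;
\item no variable occurs twice in its body.
\end{enumerate}
\end{lemma}

\begin{proof}
Case~1 is a Horn clause, for which both problems are decidable~\cite{MO12,MOK15}. In case~2, the negation of the clause is an existentially quantified conjunction. Quantifying each tree from a root to the leaves, we can write it with two variables. The standard translation also needs only two variables, so~\cite{Mo75} applies. In case~3, the clause holds in the unraveling of any frame, so the problems are those of $\mathsf K$. In case~4, violations lift from the quotient by colors, so the clause is foldable. \qed
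\end{proof}

\begin{lemma}\label{lem:cases}
A clause with at most four literals is decidable or, up to renaming and taking the converse, has one of the following forms:
\begin{description}
\item[(I)] $(mRu\wedge\beta)\rightarrow(\gamma\vee\delta)$, where $\beta\in\{mRv,vRm\}$ and $\gamma\in\{uRv,vRu\}$, and the \emph{guard} $\delta$ is either $uRm$ or an atom that does not contain $v$ and contains at most one of $m,u$;
\item[(II)] $(mRu\wedge mRv)\rightarrow(uRv\vee vRu)$;
\item[(III)] $(uRm\wedge mRv)\rightarrow(uRv\vee vRu)$;
\item[(IV)] the two body atoms join $m$ to $u$ and to $v$, and the two head atoms join a fourth variable $w$ to $u$ and to $v$.
\end{description}
\end{lemma}

\begin{proof}
Delete repeated literals. If Lemma~\ref{lem:easy} does not apply, there are two head atoms and two body atoms. The body atoms join a variable $m$ to two further distinct variables $u$ and $v$, and the graph has a cycle.

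Suppose that a head atom joins $u$ and $v$. If the other head atom contains at most one of $m,u,v$, we have form~(I). Otherwise it is the reverse of a body atom, giving~(I), or the reverse of the first head atom, giving~(II) or~(III).

If $u$ and $v$ are not joined, the cycle passes through a fourth variable $w$, and the head atoms join $w$ to two of $m,u,v$. If these are $u$ and $v$, we have~(IV). Otherwise we may assume that $v$ occurs only in its body atom $\beta(m,v)$. Identify worlds that agree in color and in the truth value of $\exists v\,\beta(m,v)$. A violation in this quotient lifts: first choose representatives for the body atom on $m,u$, and then choose any suitable $v$. So the clause is foldable. \qed
\end{proof}

\begin{lemma}\label{lem:four}
Clauses of form (IV) are decidable.
\end{lemma}

\begin{proof}
Each argument below also covers the converse clause. So it suffices to consider the following cases.

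\emph{Body $mRu\wedge mRv$.} If the head is $uRw\vee vRw$ or $wRu\vee wRv$, the clause is equivalent to its instance $u=v$, which is Horn. Let the head be $uRw\vee wRv$. By the instance $u=v$, a world with a predecessor is adjacent to every world, including itself. Among any two such worlds, one therefore sees both. Hence we may change the body to $mRu\wedge m'Rv$ and apply Lemma~\ref{lem:easy}(4).

\emph{Body $uRm\wedge mRv$, head $uRw\vee vRw$.} Suppose that $uRmRv$ and that neither $u$ nor $v$ sees all worlds. The clause implies that both are irreflexive. Since $\Out(u)\cup\Out(v)=W$, we get $uRvRu$, and then $\Out(u)=W$, a contradiction. Hence we may change the head to $uRw\vee vRw'$ and apply Lemma~\ref{lem:easy}(2).

\emph{Body $uRm\wedge mRv$, head $uRw\vee wRv$.} The clause says that for all $m,w$ we have $\In(m)\subseteq\In(w)$ or $\Out(m)\subseteq\Out(w)$. Put
\[
A(x)=\{\col(x')\mid\Out(x)\subseteq\Out(x')\},\quad B(x)=\{\col(x')\mid\In(x)\subseteq\In(x')\}.
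\]
Let $xR'y$ if all pairs in $A(x)\times B(y)$ are legal. Then $R\subseteq R'$, and all edges of $R'$ are legal. Each inclusion between two successor sets or two predecessor sets of $R$ also holds for $R'$. So $R'$ satisfies the clause. Worlds that agree in color, $A$, and $B$ have the same $R'$-edges, and identifying them gives a finite image satisfying the clause.

\emph{Body $uRm\wedge mRv$, head $wRu\vee vRw$.} Suppose that $a$ is reflexive and $b$ is not. Substitute $(a,a,a,b)$, $(a,a,b,b)$, and $(b,a,a,b)$ for $(u,m,v,w)$. Together these give $aSb$. Then $(b,a,b,b)$ gives $bRb$, a contradiction. So the frame is reflexive or irreflexive. Also, the instance $w=m$ excludes two consecutive strict edges.

In a reflexive frame, the instance $u=m=v$ shows that all worlds are adjacent. A failure of $wRu\vee vRw$ would then give $uPwPv$, so the head always holds. In an irreflexive frame, the instance $u=v=w$ shows that all edges are strict, so the body never holds. The clause is therefore equivalent to the statement that the head always holds or the body never holds. This is a two-variable sentence, and~\cite{Mo75} applies. \qed
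\end{proof}

\subsection{Guarded triangles: Finite images}\label{sect:finite}

Consider a clause of form (I). Write $mZu$ if $mRu$ and the guard is false for some values of its remaining variables. The clause says that $mZu$ implies one fixed inclusion among the following:
\[
\begin{array}{llll}
\text{(T1)}&\ \Out(m)\subseteq\Out(u),\qquad&\text{(T2)}&\ \Out(m)\subseteq\In(u),\\[2pt]
\text{(T3)}&\ \In(m)\subseteq\Out(u),&\text{(T4)}&\ \In(m)\subseteq\In(u).
\end{array}
\]
If the guard is $uRm$, then $Z=P$, and we call the guard \emph{strict}. Otherwise we call it \emph{unary}. In that case $Z=R\cap(I\times W)$ or $Z=R\cap(W\times I)$, where $I$ is the set of worlds at which the guard can be falsified.

We take quotients by bisimilarity with respect to $Z$ alone. Finite partitions of this kind are familiar from the study of locally tabular logics~\cite{SS16}.

\begin{lemma}\label{lem:stable}
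Let a colored frame satisfy a clause of form (I). Suppose that, for some $n$, every $Z$-walk meets at most $n$ $Z$-components, and in every $Z$-component $K$ there are at most $n$ different sets $Z(x)\cap K$ with $x\in K$. Then the frame has a finite quotient satisfying the clause. In particular, this holds if $Z$-walks have bounded length.
\end{lemma}

\begin{proof}
Let $\equiv$ be color-respecting bisimilarity on $(W,Z)$. The \emph{height} of $x$ is the largest number of components met by a $Z$-walk from $x$. We show by induction that the worlds of each height lie in finitely many classes.

For a component $K$ of height $h$, list the sets $Z(x)\cap K$ as $K_1,K_2,\dots$. Label $x\in K$ with its color, the set of classes of its $Z$-successors outside $K$, the index $i$ with $Z(x)\cap K=K_i$, and the set $\{j\mid x\in K_j\}$. By induction there are finitely many labels. Relate two worlds of height $h$ if they have the same label and their components carry the same set of labels. The union of this relation with $\equiv$ is a bisimulation. This completes the induction.

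Suppose that the quotient by $\equiv$ violates the clause. Choose representatives with $m_1Ru_1$ and $\beta(m_2,v)$, where $m_1\equiv m_2$. The guard is false for all representatives, so $m_1Zu_1$. Bisimilarity gives $u_2\equiv u_1$ with $m_2Zu_2$. Thus $m_2,u_2,v$ satisfy the body, and the violation lifts. \qed
\end{proof}

The \emph{period} of a component with at least one edge is the greatest common divisor of the lengths of its closed walks.

\begin{lemma}\label{lem:period}
In case (T3), a $Z$-component $K$ of period $p$ has at most $p$ different sets $Z(x)\cap K$ with $x\in K$.
\end{lemma}

\begin{proof}
As in any strongly connected digraph of period $p$, the worlds have phases in $\ZZ_p$ that increase by one along each edge. Between two given worlds there are walks of all sufficiently large lengths congruent to their phase difference.

If $aRb$, $aZa'$, and $bZb'$, then (T3) gives first $b'Ra$ and then $a'Rb'$. Iterate this along walks of equal length. It follows that, for $a,b\in K$, the truth of $aRb$ depends only on their phases. On $K$, the relation $Z$ is either $P$ or $R$, because $K\subseteq I$ for a unary guard. The claim follows. \qed
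\end{proof}

\begin{lemma}\label{lem:unary}
Clauses of form (I) with a unary guard are foldable.
\end{lemma}

\begin{proof}
All inner worlds of a $Z$-walk lie in $I$, and $Z$ agrees with $R$ on $I$.

In cases (T1) and (T2), $R$ is Euclidean on $I$. So a walk in $I$ stays in one component after its first step, and every component with an edge is complete. In case (T3), any two consecutive edges in $I$ lie on a closed walk of length three. So a walk in $I$ with at least two edges lies in one component, and all periods divide $3$. Lemmas~\ref{lem:stable} and~\ref{lem:period} settle these cases.

In case (T4), refine the colors so that they determine membership in $I$. Let $A(x)$ and $B(x)$ be the sets of colors in $\Out(x)$ and $Z(x)$. Identify worlds that agree in color, $A$, and $B$, and put
\[
[x]R'[y]\iff\{\col(y)\}\cup B(y)\subseteq A(x).
\]
By (T4), this is a finite image. Suppose that $[v]R'[m]R'[u]$ and that the guard is false in the image. If $Z=R\cap(I\times W)$, then $m\in I$, so $B(m)=A(m)$. If $Z=R\cap(W\times I)$, then $u\in I$, so $\{\col(u)\}\cup B(u)$ consists of colors of $I$. In both cases, $\{\col(u)\}\cup B(u)\subseteq B(m)\subseteq A(v)$. Hence $[v]R'[u]$. \qed
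\end{proof}

\begin{lemma}\label{lem:t13}
The clauses (T1) and (T3) with a strict guard are foldable.
\end{lemma}

\begin{proof}
In case (T1), $mPu$ implies that $u$ is reflexive and $m$ is not. So there are no two consecutive strict edges, and Lemma~\ref{lem:stable} applies.

Consider (T3). Call $m$ \emph{active} if it has a successor $u$ such that an edge from $u$ to $m$ would be illegal. Add the reverse of every edge that leaves an inactive world. The new edges are legal and symmetric, and none ends at an active world. All remaining strict edges start at active worlds. So the clause still holds, and we work in this image. An active world $m$ is not seen by any world of its own color: the successor $u$ above would see that world, along an illegal edge.

Let $x_0Px_1P\cdots$ be a walk. If $x_iRx_j$, then $x_{j+1}Rx_i$ by (T3). By induction on $j$, we obtain:
\begin{quote}
$(*)$\quad If no later world on the walk has a strict edge to $x_i$, then $x_i$ sees all later worlds.
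\end{quote}
For each component that the walk leaves, take its last world in that component. These worlds are active, and by $(*)$ each sees all the later ones. So their colors are distinct, and the walk meets at most $N+1$ components.

In a component of period $p>1$, take a walk with $p-1$ worlds. It has no strict edge back to an earlier world, since that would close a walk of length less than $p$. By $(*)$ its colors are again distinct, so $p\le N+1$. Now apply Lemmas~\ref{lem:period} and~\ref{lem:stable}. \qed
\end{proof}

\subsection{Guarded triangles: Selection and unraveling}

It remains to treat (T4) and (T2) with a strict guard. Here a clause and its converse need separate arguments. The first one selects maximal worlds, following Fine's method for transitive logics~\cite{Fi85}.

\begin{lemma}\label{lem:t4}
The clause (T4) with a strict guard and its converse are decidable.
\end{lemma}

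\begin{proof}
In both cases we find a replacement that satisfies the clause and whose $P$-walks have bounded length. Lemma~\ref{lem:stable}, with edges reversed in the second case, then gives a finite replacement.

\emph{The clause: $yPz$ implies $\In(y)\subseteq\In(z)$.} Pass to the ultrafilter extension of $F$, and color each ultrafilter by the color class it contains. This is a replacement for $F$. It is a bounded morphic image of an ultrapower of $F$~\cite{BRV01}. The body of the clause is a walk, and walks lift along bounded morphisms, so the clause still holds. In the compact Stone topology, the color classes and the sets $\Out(x)$ are closed.

Write $y\le z$ if $y$ and $z$ have the same color and $\In(y)\subseteq\In(z)$. Given a nonempty chain, consider its color class and the sets $\Out(x)$ for all $x$ that see a member of the chain. These closed sets have the finite intersection property, and a point of their intersection is an upper bound. By Zorn's lemma, every world is below a maximal one. So the subframe of maximal worlds is a replacement, and it satisfies the clause.

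The relation $P$ is transitive: $xPyPz$ gives $xRz$, and $zRx$ would give $zRy$. If $yPz$ for maximal worlds of the same color, then $\In(y)=\In(z)$, so $y$ is reflexive and $z$ is not. Hence each color occurs at most twice on a $P$-walk of maximal worlds.

\emph{The converse: $xPy$ implies $\Out(y)\subseteq\Out(x)$.} Again $P$ is transitive. Take the forest of finite walks in $F$, and let $h$ map a walk to its last world. Write $x\succ y$ if $x$ is a proper ancestor of $y$ and $h(x)Ph(z)$ for every node $z\ne x$ on the branch from $x$ to $y$. The relation $\succ$ is transitive, and for each $y$ it linearly orders $\{x\mid x\succ y\}$.

For each node $y$ with parent $y^-$ and each $x\succeq y^-$, put an edge from $x$ to $y$. Also put the reverse edge, unless $x\succ y$. The map $h$ preserves these edges, and they include the edges of the forest. So we have a replacement, and its strict part is $\succ$.

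To check the clause, let $x\succ y$ and let $y$ see $z$. If $z$ is a descendant of $y$, then $x\succ z^-$, so $x$ sees $z$. Otherwise $z\succeq y^-$ and $z\not\succ y$. Then $z\succeq x$ is impossible. Since also $x\succeq y^-$, we get $x\succ z$, and again $x$ sees $z$.

Now write $xLy$ if $x\succ y$ and an edge from $y$ to $x$ would be illegal. Let $L^+$ be the transitive closure of $L$. Add the reverse of every strict edge outside $L^+$. The result is an image with strict part $L^+$. Suppose that $xL^+y$ and that $y$ sees $z$ along a new edge. Then $z\succ y$ but not $zL^+y$. So $z\neq x$, the nodes $x$ and $z$ are $\succ$-comparable, and $zL^+x$ fails. Thus $x$ sees $z$, and the clause is preserved.

Finally, let $x_0Lx_1L\cdots$, and suppose that $x_i$ and $x_j$ have the same color, with $i<j$. If $i<j-1$, the edge $x_i\succ x_{j-1}$ shows that an edge from $x_j$ to $x_{j-1}$ would be legal. If $i=j-1$, the edge $x_i\succ x_j$ shows the same. Both contradict $x_{j-1}Lx_j$. So $L$-walks, and hence $L^+$-walks, have at most $N$ worlds. \qed
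\end{proof}

For (T2) we first need some structural facts. Let $\cone(x)$ be the set of worlds reachable from $x$ by strict edges, including $x$. An \emph{$S$-clique} is a set $K$ with $K\times K\subseteq S$.

\begin{lemma}\label{lem:cones}
Suppose that in $F$, $xPz$ implies $\Out(x)\subseteq\In(z)$.
\begin{enumerate}
\item If $K$ is a singleton or an $S$-clique, then $P(K)$ is an $S$-clique.
\item If $xSy$ and $xPz$, then $yPz$ or $\cone(y)\times\cone(z)\subseteq S$.
\item Some quotient of $F$ satisfies the same clause and has no $S$-clique with more than $N$ worlds.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Let $aPa'$ and $bPb'$ with $a,b\in K$. Then $bRa'$, either because $a=b$ or by the clause. Hence $a'Rb'$.

2. We first show:
\begin{quote}
$(**)$\quad If $a_0Pa_1$, $bSa_0$, and $bSa_1$, then $bSa$ for all $a\in\cone(a_1)$.
\end{quote}
Let $a_1Pa_2$. The clause gives $bRa_2$. If this edge were strict, the clause would give $a_0Ra_2$ and then $a_2Ra_1$, a contradiction. So $bSa_2$, and $(**)$ follows by induction.

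Now let $xSy$ and $xPz$, and assume that $yPz$ fails. Then $ySz$. By $(**)$, we have $ySz'$ for every $z'\in\cone(z)$. Fix such a $z'$, and choose $z''\in\{x\}\cup\cone(z)$ with $z''Pz'$. Let $yPy'$. Since $y$ sees $z'$ and $z''$, both of them see $y'$. From $z''Pz'$ and $z''Ry'$ we get $y'Rz'$. Thus $z'Sy$ and $z'Sy'$, and $(**)$ gives $z'Sa$ for all $a\in\cone(y')$.

3. Consider the color-respecting equivalence relations whose quotients satisfy the clause. They are closed under unions of chains, since a violation needs only finitely many identifications. Take the quotient by a maximal one. Suppose that it has distinct worlds $a,b$ of the same color with $aSb$, and identify them.

A violation of $(mRu\wedge mRv)\rightarrow(vRu\vee uRm)$ in the result lifts immediately unless $m$ is the merged world. In that case we may assume that $aPu$, and $u$ does not see $b$. The clause gives $bPu$. So both $a$ and $b$ see $u$, and the violation lifts after all. Hence the identification preserves the clause, contrary to maximality. The worlds of an $S$-clique therefore have distinct colors. \qed
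\end{proof}

\begin{lemma}\label{lem:t2}
The clause (T2) with a strict guard and its converse are decidable.
\end{lemma}

\begin{proof}
Let $F$ satisfy (T2). By Lemma~\ref{lem:cones}(3), assume that its $S$-cliques have at most $N$ worlds. Write $x\perp y$ if every color in $\cone(x)$ forms legal pairs, in both orders, with every color in $\cone(y)$. This relation is symmetric, and it is preserved when either argument is replaced by a $P$-successor. It holds whenever $\cone(x)\times\cone(y)\subseteq S$.

We build a countable set of copies of worlds. It carries a relation $P'$ consisting of copies of $P$-edges, and a symmetric relation $S'$ consisting of copies of $S$-edges. Copies inherit their colors and the relation $\perp$ from the originals. We ensure the following:
\begin{enumerate}
\item[(a)] if $xP'y$ and $xP'z$, then $yS'z$ or $y\perp z$;
\item[(b)] if $xS'y$ and $xP'z$, then $yP'z$ or $y\perp z$.
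\end{enumerate}
Then $R'=P'\cup S'\cup{\perp}$ has only legal edges, and its strict part is contained in $P'$. It satisfies (T2) by (a), (b), and the preservation of $\perp$. Moreover, $\perp$ is definable from finitely many unary predicates recording the colors in the cones. To apply Lemma~\ref{lem:criterion}, we need enough successors and finite treewidth of $P'\cup S'$.

Let $K$ be a singleton or an $S$-clique. The \emph{strip over $K$} has as its layers disjoint copies of $K,P(K),P(P(K)),\dots$. We copy $S$ inside each layer and $P$ from each layer to the next. By Lemma~\ref{lem:cones}, a strip satisfies (a) and (b), and its layers have size at most $N$.

Start with a strip over $\{w\}$ for one world $w$ of each color. Throughout the construction, $P'(a')$ will be a bijective copy of $P(a)$ whenever $a'$ is a copy of $a$. For each copy $a'$, including those created later, and each color in $S(a)$, choose $b\in S(a)$ of that color. Add a new copy $b'$ with $a'S'b'$, and add a new strip over $P(b)\setminus P(a)$. Let $P'(b')$ consist of the first layer of this strip and those members of $P'(a')$ that are copies of worlds in $P(b)$.

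Condition (b) holds for both directions of the new $S'$-edge by Lemma~\ref{lem:cones}(2). For (a) at $b'$, two old successors are covered by (a) at $a'$, and two new successors are $S'$-related. If $y\in P(a)$ and $z\in P(b)\setminus P(a)$, then $\cone(a)\times\cone(z)\subseteq S$, so $y\perp z$. This covers the mixed case.

In the limit, each copy sees every color that its original sees, so we have a replacement. For a tree decomposition, use the unions of two consecutive layers as bags along each strip. When adding $b'$, attach the bag $\{a',b'\}\cup P'(a')\cup P'(b')$ to a bag containing $\{a'\}\cup P'(a')$, and attach the new strip to it. All bags have at most $2N+2$ elements.

For the converse clause, reverse all edges. We again have a frame satisfying (T2), but now each copy needs \emph{predecessors} of the right colors. Start with one copy of a world of each color, without $P'$-successors. For each copy $a'$ and each color in $\In(a)$, choose $b\in\In(a)$ of that color and add a new copy $b'$. If $bPa$, let $P'(b')=\{a'\}$. If $bSa$, put $a'S'b'$, and let $P'(b')$ consist of those members of $P'(a')$ that are copies of worlds in $P(b)$. Put an $S'$-loop on every copy of a reflexive world.

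Each copy has at most one $P'$-successor, which has a loop by Lemma~\ref{lem:cones}(1). So (a) holds, and (b) follows as before. The bags $\{a',b'\}\cup P'(a')$ give treewidth at most $2$. Reversing $R'$ yields the required replacement. \qed
\end{proof}

\subsection{Clauses that require adjacency}\label{sect:adjacent}

Clause (II) says that any two successors of a world are adjacent. A simple graph is \emph{1-perfectly orientable} if it has an orientation in which every out-neighborhood is a clique. Dallard, Milani\v c, and \v Storgel~\cite{DMS21} proved that the treewidth of a finite such graph is bounded by a function of its clique number. We bound the clique number by contracting connected sets of one color. For finite graphs, closure under contraction is due to Hartinger and Milani\v c~\cite{HM17}. We need a version for infinite frames that keeps the required successors.

\begin{lemma}\label{lem:fork}
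Clause (II) and its converse are decidable.
\end{lemma}

\begin{proof}
Under the converse clause, every world with a successor is reflexive. Unravel $F$ into a forest, and add a loop at every node that has a child. This replacement satisfies the converse clause and has treewidth at most $1$.

Now let $F$ be countable and satisfy (II). Every world with a predecessor is reflexive. A \emph{block} is a weakly connected component of the subframe induced by one color. For $c$ in a block $C$, let $c{\uparrow}$ be the set of worlds reachable from $c$ inside $C$, including $c$. On a shortest undirected path in $C$, no inner world sees both of its neighbors. So the two ends have a common descendant on the path. By induction, any finitely many sets $c{\uparrow}$ with $c\in C$ have a common element.

Say that $C$ \emph{points to} a different block $D$ if, for some $c\in C$, every world of $c{\uparrow}$ has a successor in $D$. We claim that if an edge joins two different blocks, then one of them points to the other. Let $c\in C$ have a successor in $D$, and suppose that $C$ does not point to $D$. Then there is an edge $c_1Rc_2$ in $c{\uparrow}$ such that $c_1$ sees some $d\in D$ and $c_2$ has no successor in $D$. The clause gives $dRc_2$. Applying it along walks in $D$ shows that all of $d{\uparrow}$ sees $c_2$. So $D$ points to $C$.

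Given finitely many blocks to which $C$ points, one world of $C$ has successors in all of them. These blocks are pairwise joined by edges, and so they have distinct colors. Hence $C$ points to at most $N$ blocks. Choose $x_C\in C$ with successors in all of them.

Define a frame on the blocks. Let $C$ see $D$ if $x_C$ has a successor in $D$, or if $C=D$ and $C$ contains a reflexive world. This is a replacement. By the claim, two different blocks are adjacent exactly if an edge of $F$ joins them. Also, every block with a predecessor is reflexive. Since the successors of $x_C$ are pairwise adjacent, the new frame satisfies (II).

Its underlying simple graph has clique number at most $N$. It is 1-perfectly orientable, as we can drop the loops and one edge of each symmetric pair. By~\cite{DMS21}, its finite subgraphs have bounded treewidth. An infinite graph has treewidth at most $k$ if all its finite subgraphs do~\cite{Th89}, so Lemma~\ref{lem:criterion} applies. \qed
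\end{proof}

For clause (III) we use substitution. Given a loopless digraph $G$ on $\{1,\dots,t\}$ and nonempty frames $H_1,\dots,H_t$, the frame $G[H_1,\dots,H_t]$ is the disjoint union of the \emph{parts} $H_i$, with all edges from $H_i$ to $H_j$ added whenever $i$ sees $j$ in $G$. A loopless digraph is \emph{semicomplete} if any two distinct vertices are adjacent. It is \emph{quasi-transitive} if it satisfies (III) for distinct $u,m,v$. We need the following consequence of the decomposition theorem of Bang-Jensen and Huang~\cite{BH95}.

\begin{theorem}\label{thm:bjh}
Every finite quasi-transitive digraph with at least two vertices has the form $G[H_1,\dots,H_t]$, where $t\ge2$ and $G$ is a strict partial order or is semicomplete.
\end{theorem}

This also applies to finite frames satisfying (III), since loops can be left inside the parts. Call a frame \emph{total} if any two of its worlds, equal or not, are adjacent. For quasi-transitive $G$, inspecting walks of length two shows:
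\begin{quote}
$(\dagger)$\quad $G[H_1,\dots,H_t]$ satisfies (III) if and only if every part satisfies (III) and every part on a $2$-cycle of $G$ is total.
\end{quote}
An image of a total frame is total. So a part may always be replaced by an image of it that satisfies (III).

\begin{lemma}\label{lem:path}
Clause (III) is foldable.
\end{lemma}

\begin{proof}
Fix the colors and legal pairs of $F$. We show that every finite frame that satisfies (III) and has only legal edges has an image of bounded size satisfying (III). This suffices. Indeed, the disjoint union $U$ of the finitely many possible images satisfies (III), and every finite subframe of $F$ maps into $U$. By compactness $F$ maps into $U$, and we restrict $U$ to the range. In the rest of the proof, all images are required to satisfy (III).

\emph{Step 1. If such a frame is $G[H_1,\dots,H_t]$, with $G$ a strict partial order or semicomplete, and the parts have size at most $b$, then it has an image of size bounded in terms of $b$ and $N$.}

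Let $\kappa_i$ be the set of colors in $H_i$. Suppose first that $G$ is a strict partial order. Let $\lambda_i$ be the set of colors that $H_i$ sees outside itself. Identify parts that are isomorphic as colored frames and have the same $\lambda_i$. Put all edges from part $i$ to part $j$ whenever $\kappa_j\cup\lambda_j\subseteq\lambda_i$, including when $i=j$. These edges are legal, and they include the images of the old edges between parts. The relation between parts is transitive, so a part on a $2$-cycle has become complete. Thus $(\dagger)$ applies.

Suppose next that $G$ is semicomplete. Call $H_i$ \emph{rigid} if $\kappa_i\times\kappa_i$ contains an illegal pair. Two rigid parts have different color sets, since all edges from one to the other are present and legal. Keep these at most $2^N$ parts. Add all legal edges among the other worlds, which then form a total frame. Identify those among them that have the same color and the same edges to and from the rigid parts. The result is a substitution of rigid parts and reflexive singletons into a semicomplete digraph. A rigid part lies on a $2$-cycle only if it did before, so $(\dagger)$ applies again.

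\emph{Step 2. Induction on the number $k$ of colors used by the frame.}

Suppose that any two of these colors, equal or not, form a legal pair in some order. Then the colors with all legal edges form a total image, and we are done. So assume that this fails. In particular, no subframe using all $k$ colors is total.

Partition the worlds into possibly empty sets $A,B,E$, with $E$ minimal subject to the following conditions:
\begin{itemize}
\item an edge from a world of $A$ to any world, or from any world to a world of $B$, would be legal;
\item there is no edge from $E$ to $A$, and none from $B$ to $E$.
\end{itemize}
Such partitions exist, since $A=B=\emptyset$ is allowed.

Decompose a weakly connected component of $E$ with at least two worlds as $G[H_1,\dots,H_t]$ by Theorem~\ref{thm:bjh}. We claim that each part uses fewer than $k$ colors. Suppose that $H_1$ uses all of them. It is not total, so it lies on no $2$-cycle. Move the other parts that see $H_1$ into $A$, and those seen by $H_1$ into $B$. At least one part is moved, by connectedness. The first condition is preserved because $H_1$ contains all colors. If $G$ is semicomplete, only $H_1$ remains of this component, and the second condition is clear. If $G$ is a strict partial order, it follows from transitivity. This contradicts the minimality of $E$.

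By the induction hypothesis and Step~1, every weakly connected component of $E$ has an image of bounded size. (For $k=1$, the claim shows that these components are singletons.) By Step~1 with an edgeless $G$, so does $E$.

Finally, add all edges from $A$ to $E$, all edges from $E$ to $B$, and all legal edges within $A\cup B$. The set $A\cup B$ becomes total. We obtain a substitution of $E$ and reflexive singletons into a semicomplete digraph, in which $E$ lies on no $2$-cycle. It satisfies (III) by $(\dagger)$. Replace $E$ by its bounded image and apply Step~1 once more. \qed
\end{proof}

All cases are now covered.

\begin{proof}[of Theorem~\ref{thm:main}, part 2]
By Lemma~\ref{lem:cases}, it suffices to treat forms (I)--(IV) and their converses. Foldable clauses and their converses are decidable by Lemma~\ref{lem:criterion}. Form (I) is covered by Lemmas~\ref{lem:unary}, \ref{lem:t13}, \ref{lem:t4}, and~\ref{lem:t2}. Forms (II), (III), and (IV) are covered by Lemmas~\ref{lem:fork}, \ref{lem:path}, and~\ref{lem:four}, respectively. \qed
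\end{proof}

\end{document}
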